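# Locally Private $k$-Core Decomposition: Optimal Error in Logarithmically Many Rounds and a Sharp Threshold at Factor 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dhulipala, Liu, Raskhodnikova, Shi, Shun, and Yu gave an $\varepsilon$-locally edge differentially private (LEDP) algorithm that returns $(2+\eta,O(\log^3n/\varepsilon))$-approximate core numbers in $O(\log n)$ rounds. Later work reached the optimal additive error $O(\log n/\varepsilon)$, using $O(\log^2n)$ rounds for factor $2+\eta$ and linearly many rounds for factor $1$.

First, we give an $\varepsilon$-LEDP algorithm with factor $2+\eta$, additive error $O(\log n/\varepsilon)$, and $O(\log n)$ rounds. The same run yields a low out-degree ordering and an approximate densest subgraph with these guarantees.

Then, we show that the factor cannot be pushed below 2. For $\varepsilon\le1$, every $\varepsilon$-LEDP algorithm with factor $2-\eta$ and polylogarithmic additive error needs $n/\mathrm{poly}(\log n)$ rounds, even to estimate the largest core number. This bound is unconditional and allows unlimited computation and message length. Finally, we show that the number of rounds of our algorithm is optimal up to a factor of $O(\log\log n)$ for constant $\varepsilon$.

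## 1 Introduction

The core number of a node measures how deeply it lies in the well-connected part of a network. In the local model of differential privacy, core numbers must be computed by an untrusted curator from randomized messages sent by the nodes. An algorithm is judged by its multiplicative factor, its additive error, and its number of rounds.

Dhulipala et al. [DLR+22] introduced this problem, and Dhulipala, Li, and Liu [DLL23] improved the accuracy by spending more rounds. Two questions remain. Is optimal additive error possible in the original $O(\log n)$ rounds? Can the factor 2 be beaten in polylogarithmically many rounds? Both papers point to the second question as a difficulty. We answer the first positively and the second negatively. In the table, $\eta>0$ is constant and $\Delta$ is the maximum degree.

| | Factor | Additive error | Rounds |
|---|---|---|---|
| [DLR+22] | $2+\eta$ | $O(\log^3n/\varepsilon)$ | $O(\log n)$ |
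| [MPSL25] | $2+\eta$ | $O(\log\Delta\log^2n/\varepsilon)$ | $O(\log n\log\Delta)$ |
| [DLL23, DHL+25] | $2+\eta$ | $O(\log n/\varepsilon)$ | $O(\log^2n)$ |
| [DLL23, DHL+25] | $1$ | $O(\log n/\varepsilon)$ | $O(n)$ |
| **Theorem 3.1** | $2+\eta$ | $O(\log n/\varepsilon)$ | $O(\log n)$ |
| **Theorem 3.2** | $2-\eta$ | $\mathrm{poly}(\log n)$ | at least $n/\mathrm{poly}(\log n)$ |
| **Theorem 3.3** | $\mathrm{poly}(\log n)$ | $\mathrm{poly}(\log n)$ | $\Omega(\log n/\log\log n)$ |

**Outline.** Section 2 contains definitions and tools. Section 3 states the results and the ideas behind them. The algorithm is in Section 4, and the two lower bounds are in Sections 5 and 6.

**Related Works.**

*Private Core Decomposition.* The closest algorithms are those of [DLL23] (see also [DHL+25]), which run the AboveThreshold mechanism [DNR+09] at every node. Henzinger, Sricharan, and Zhu [HSZ24] showed that logarithmic additive error is necessary even with a trusted curator. They also proved an $\Omega(\sqrt n)$ error bound for one-round local algorithms with factor 1. Dinitz et al. [DKLV25] study densest subgraph in the central and local models.

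*The Factor 2 Without Privacy.* Parallel peeling achieves factor $2+\eta$ in logarithmically many steps [BKV12, CSS21]. Anderson and Mayr [AM84] showed that approximating degeneracy below factor 2 is P-complete. We borrow their idea of simulating circuits by peeling. Round lower bounds are also known when messages travel along the edges of the graph [CSS21, BCF+26]. These results do not imply LEDP lower bounds, since an LEDP protocol has a global bulletin board and unlimited computation.

*Interaction in Local Privacy.* Joseph, Mao, and Roth [JMR20] used pointer chasing to separate forms of interaction in local privacy. Our chain of secret keys is in the same spirit.

## 2 Preliminaries

### 2.1 Graph Definitions

Graphs are simple and undirected, with node set $V=[n]$, $n\ge2$. We write $N(v)$ for the neighbors of $v$. The *core number* $k(v)$ is the largest $\kappa$ such that $v$ lies in a subgraph of minimum degree at least $\kappa$. Repeatedly deleting nodes of degree at most $\kappa$ removes exactly the nodes with $k(v)\le\kappa$. The *degeneracy* is $d=\max_vk(v)$. The *density* of a nonempty set $S$ is $|E(S)|/|S|$, and its maximum $D^*$ is at most $d$.

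**Definition 2.1 ($(\phi,\zeta)$-Approximation [DLR+22]).** An estimate $\hat k$ of a core number or degeneracy $k$ is $(\phi,\zeta)$-approximate if $k-\zeta\le\hat k\le\phi k+\zeta$. An ordering of $V$ is $(\phi,\zeta)$-approximate if each node has at most $\phi d+\zeta$ later neighbors. A set is a $(\phi,\zeta)$-approximate densest subgraph if its density is at least $D^*/\phi-\zeta$.

### 2.2 Local Edge Differential Privacy (LEDP)

In each round, the curator posts a *local randomizer* for each node, chosen from the public history. This is a differentially private algorithm whose input is an adjacency list. The nodes run their randomizers independently and post the results. The *transcript* consists of all posts.

**Definition 2.2 (LEDP [DLR+22]).** A protocol is $\varepsilon$-LEDP if adding or deleting one edge changes the probability of every set of transcripts by a factor of at most $e^\varepsilon$.

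As in [DLR+22, DLL23], the condition is on the whole transcript, rather than on a sum of per-round parameters. We write proofs for countable message sets; in general, probabilities are replaced by densities. *With high probability (whp)* means with probability at least $1-n^{-c}$, for any fixed constant $c\ge1$.

### 2.3 Tools

List the answers within each round in any fixed order of the nodes. This lets us speak of a *prefix* of the transcript. We use the standard product structure of communication protocols.

**Lemma 2.3 (Factorization).** Let $\tau$ be a prefix of an $\varepsilon$-LEDP protocol that is possible on some graph. Then
$$\Pr\nolimits_G[\tau]=c^\tau\prod_{u\in V}f_u^\tau(N(u)),$$
where $c^\tau$ does not depend on $G$, all factors are positive, and the function $f_u^\tau$ changes only when $u$ speaks. Changing one edge changes this product by a factor of at most $e^\varepsilon$.

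*Proof.* Apply the chain rule and group the factors by speaker. A prefix specifies a set of transcripts, so Definition 2.2 gives the last claim, and hence positivity. ∎

The lemma also holds if nodes keep private coins between rounds, by averaging each $f_u^\tau$ over those coins. Our lower bounds therefore cover such protocols.

**Lemma 2.4 (Bounded Differences [McD89]).** Let $Z$ be a function of $s$ independent bits that changes by at most $a$ when one bit is flipped. Then $\mathbb E\,e^{\theta(Z-\mathbb EZ)}\le e^{\theta^2sa^2/8}$ for all real $\theta$.

We also use the Hellinger distance $\mathrm{He}(P,P')=\|\sqrt P-\sqrt{P'}\|_2\le\sqrt2$. It is a metric, it bounds total variation distance from above, and its square is jointly convex. Since $x^2\le2-2\sqrt{1-x^2}\le2x^2$ on $[-1,1]$, distributions of the form $(1\pm X)Q$ satisfy
$$\|X\|_{L_2(Q)}\le\mathrm{He}\big((1+X)Q,(1-X)Q\big)\le\sqrt2\,\|X\|_{L_2(Q)}.\tag{1}$$

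## 3 Our Contributions and Technical Overview

Our first result improves the error in the main theorem of [DLR+22] by a factor of $\log^2n$. It improves the round complexity of [DLL23, DHL+25] by a factor of $\log n$.

**Theorem 3.1 ($\varepsilon$-LEDP $k$-Core Decomposition).** For $\varepsilon,\eta\in(0,1]$, there is an $\varepsilon$-LEDP algorithm with $O(\eta^{-2}\log n)$ rounds and $O(\log n)$-bit messages such that, whp, every node $v$ satisfies
$$k(v)\le\hat k(v)\le(2+\eta)k(v)+O(\log n/\varepsilon).$$
On the same event, it returns an ordering in which each $v$ has at most $\hat k(v)$ later neighbors, and a $(2+\eta,O(\log n/\varepsilon))$-approximate densest subgraph. The constants in the additive terms do not depend on $\eta$.

The algorithm runs $O(\log n)$ private peeling processes side by side, one for each scale of core numbers. At scale $2^j$, noise of order $\eta2^j$ is absorbed by the multiplicative factor. The privacy budgets of the scales can therefore decrease geometrically, and all scales together cost only twice as much as the first.

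The additive error is optimal [HSZ24], by a short packing argument. Let $\kappa=\lfloor2\zeta\rfloor+1$, and start from a $(\kappa+1)$-clique and isolated nodes. If one isolated node is joined to $\kappa$ clique nodes, then $(\phi,\zeta)$-approximate core numbers identify it. Success probability $2/3$ thus forces $\frac23e^{-\varepsilon\kappa}(n-\kappa-1)\le1$, so $\zeta=\Omega(\min\{n,\log n/\varepsilon\})$.

Our second result, the main technical contribution, concerns the multiplicative factor.

**Theorem 3.2 (Threshold at Factor 2).** There is a constant $c_0>0$ with the following property. Let $\varepsilon\le2$, $\eta\in(0,1]$, and $\zeta\ge1$. Every $\varepsilon$-LEDP algorithm that, on each graph, returns a $(2-\eta,\zeta)$-approximate degeneracy with probability at least $3/5$ needs at least
$$\left\lfloor\frac{c_0\,\eta^{10}\,n}{\zeta^8\log^7n}\right\rfloor$$
rounds.

The bound applies to core numbers, since their maximum is the degeneracy. Corollary 5.4 extends it to orderings. So for constant $\varepsilon$ and error $O(\log n)$, the round complexity jumps from $O(\log n)$ to $\widetilde\Theta(n)$ as the factor crosses 2. With polylogarithmically many rounds, any constant factor below 2 forces error $\widetilde\Omega(n^{1/8})$.

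The hard graph stores a chain of keys $x_0,x_1,\dots,x_T$. Each $x_t$ is encrypted with a long pad computed from $x_{t-1}$, and peeling decrypts the keys one after another. The private edges form disjoint stars, and each star holds a few random positions of the ciphertext of one bit. Privacy makes the likelihood of a star's messages insensitive to each bit of the pad. This likelihood is also a low-degree polynomial in the pad, so it is concentrated even for pads generated from short keys. As a result, a star is of almost no use until the preceding key is known.

Our last result covers all larger factors.

**Theorem 3.3 (Rounds for Any Factor).** There is a constant $c_1>0$ such that, for $\varepsilon\le1$, $\phi\ge1$, and $\zeta\ge0$, every $\varepsilon$-LEDP algorithm that returns $(\phi,\zeta)$-approximate core numbers with probability at least $2/3$ needs at least $\lfloor c_1\log n/\log(\phi+\zeta+1)\rfloor$ rounds.

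For constant $\varepsilon$ and error $O(\log n)$, this is tight once $\phi\ge\log^{\Omega(1)}n$ (Section 4.5). We leave open the $\log\log n$ gap for constant $\phi>2$, the case $\phi=2$, and the best exponent of $\zeta$ in Theorem 3.2.

## 4 A Local Algorithm for Core Decomposition, Low Out-Degree Ordering, and Densest Subgraph

### 4.1 Detailed Algorithm

We may assume $\eta\ge1/n$, since raising $\eta$ to $1/n$ adds at most 1 to the error. Set
$$\psi=\eta/8,\qquad P=1+\lceil54/\eta\rceil,\qquad\gamma=2(1+\psi),\qquad R=1+\lfloor\log_{1+\psi}n\rfloor,$$
$$J=\lceil\log_2(\gamma n)\rceil,\qquad\ell=\ln\big(2n^{c+1}(J+1)PR\big)=O(\log n).$$
The algorithm has *tracks* $j=0,\dots,J$. Track $j$ has privacy parameter $\lambda_j=\varepsilon/2^{j+3}$ and step size $\sigma_j=\ell/\lambda_j$. Thus $\sigma_j=2^j\sigma_0$ and $\sigma_0=O(\log n/\varepsilon)$. There are $P$ *phases* of $R$ rounds each, and round $t$ belongs to phase $p_t=\lceil t/R\rceil$.

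> **Algorithm 1: $\varepsilon$-LEDP Decomposition and Ordering**
>
> 1. The curator sets $S_j^0=V$ for every track $j$.
> 2. In round $t=1,\dots,PR$, for all tracks $j$ at once:
>    - Each $v\in S_j^{t-1}$ computes $\deg_j^t(v)=|N(v)\cap S_j^{t-1}|$ and the values
>    $$w_t=\exp\big(\lambda_j(p_t\sigma_j-\deg_j^t(v))\big),\qquad W_t=1+w_1+\dots+w_t.$$
>    - Node $v$ **releases** "leave" with probability $w_t/W_t$, and "stay" otherwise.
>    - The curator publishes the set $S_j^t$ of nodes that stay.
> 3. Let $j(v)$ be the smallest track that $v$ left. Let $t(v)$ and $p(v)$ be the round and phase in which it left that track.
> 4. Return $\hat k(v)=(p(v)+1)\sigma_{j(v)}$, and order the nodes lexicographically by $(j(v),t(v),v)$.

The values $w_t$ and $W_t$ depend on $v$ and $j$, and $W_0=1$. If some node leaves no track, the output is arbitrary.

The rule in Step 2 is AboveThreshold with Gumbel noise (a variant used in [CNN23]), with the noisy threshold integrated out. A node can compute $W_t$ from its adjacency list and the public sets, so it needs no secret state.

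### 4.2 LEDP Guarantees

**Lemma 4.1.** Algorithm 1 is $\varepsilon$-LEDP.

*Proof.* Fix a transcript, and hence all sets $S_j^t$. Its probability is a product with one factor for each pair $(v,j)$. The probability of staying in round $t$ is $W_{t-1}/W_t$. So the factor is $w_t/(W_{t-1}W_t)$ if $v$ leaves track $j$ in round $t$, and $1/W_{PR}$ if it never leaves.

Adding an edge affects only the factors of its two endpoints. For these, every $w_t$ and $W_t$ is multiplied by a number in $[e^{-\lambda_j},1]$. In particular, each round's message comes from a local randomizer. Each affected factor changes by at most $e^{2\lambda_j}$, so the whole product changes by at most $\exp(4\sum_j\lambda_j)\le e^\varepsilon$. ∎

### 4.3 Approximation Guarantees

The analysis rests on two invariants.

**Invariant 1 (Degree Upper Bound).** If $v$ leaves track $j$ in round $t$, then $\deg_j^t(v)\le(p_t+1)\sigma_j$.

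**Invariant 2 (Degree Lower Bound).** If $v$ stays in track $j$ in round $t$, then $\deg_j^t(v)>(p_t-1)\sigma_j$.

**Lemma 4.2.** With probability at least $1-n^{-c}$, both invariants hold for all $v,j,t$.

*Proof.* Fix $v$ and $j$. If $\deg_j^t(v)>(p_t+1)\sigma_j$, then $v$ leaves in round $t$ with probability at most $w_t<e^{-\ell}$. So Invariant 1 fails with probability at most $PRe^{-\ell}$.

Let $X_t=W_t$ if $v\in S_j^t$, and $X_t=0$ otherwise. The value $W_t$ is determined before round $t$, and $v$ stays with probability $W_{t-1}/W_t$. Hence $X_t$ is a nonnegative martingale with $X_0=1$. A violation of Invariant 2 gives $X_t\ge w_t\ge e^\ell$. By the maximal inequality, this happens for some $t$ with probability at most $e^{-\ell}$. A union bound over $v$ and $j$ finishes the proof. ∎

From now on we assume the invariants. The next lemma is the usual analysis of parallel peeling.

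**Lemma 4.3.** For every node $v$, track $j$, and phase $p\in[P]$:

(a) If $v$ leaves track $j$ in phase $p$, then $k(v)\le(p+1)\sigma_j$.

(b) If $(p-1)\sigma_j\ge\gamma k(v)$, then $v$ has left track $j$ by the end of phase $p$.

*Proof.* Let $\kappa=k(v)$. For (a), take a subgraph of minimum degree at least $\kappa$ containing $v$. The first of its nodes to leave track $j$ does so by phase $p$, with degree at least $\kappa$. Apply Invariant 1.

For (b), let $U=\{u:k(u)\le\kappa\}$ and $U_t=U\cap S_j^t$. Order $V$ so that $U$ comes first and each node of $U$ has at most $\kappa$ later neighbors. Every edge inside $S_j^{t-1}$ that touches $U_{t-1}$ has its earlier endpoint in $U_{t-1}$. Therefore
$$\sum_{u\in U_{t-1}}\deg_j^t(u)\le2\kappa|U_{t-1}|.$$
During phase $p$, Invariant 2 gives $\deg_j^t(u)>2(1+\psi)\kappa$ for all $u\in U_t$. So $|U_t|\le|U_{t-1}|/(1+\psi)$, and $U_t$ is empty if $\kappa=0$. Since $(1+\psi)^R>n$, no node of $U$ survives the phase. ∎

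**Lemma 4.4.** Every node leaves some track, and
$$k(v)\le\hat k(v)\le\gamma k(v)+3\sigma_{j(v)},\qquad\sigma_{j(v)}\le\sigma_0+\frac{2\gamma k(v)}{P-1}.$$

*Proof.* We have $\sigma_J\ge\gamma n$, so $v$ leaves track $J$ by Lemma 4.3(b). Part (a) gives $k(v)\le\hat k(v)$.

Next, $(p(v)-2)\sigma_{j(v)}\le\gamma k(v)$. This is trivial when $p(v)=1$, and otherwise follows from part (b), because $v$ survived phase $p(v)-1$. This proves the upper bound on $\hat k(v)$.

Finally, if $j(v)\ge1$, then $v$ never left track $j(v)-1$. Part (b) with $p=P$ gives $(P-1)\sigma_{j(v)}/2<\gamma k(v)$. ∎

For our parameters, $\gamma=2+\eta/4\le9/4$, and so
$$3\sigma_{j(v)}\le3\sigma_0+\eta k(v)/4.\tag{2}$$
Hence $\hat k(v)\le(2+\eta)k(v)+3\sigma_0$.

### 4.4 Low Out-Degree Ordering and Densest Subgraph

**Lemma 4.5.** Each node $v$ has at most $\hat k(v)$ later neighbors in the returned ordering.

*Proof.* A later node either never leaves track $j(v)$, or leaves it no earlier than round $t(v)$. So it lies in $S_{j(v)}^{t(v)-1}$, and Invariant 1 applies. ∎

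**Lemma 4.6.** From the transcript, the curator can compute a set of density at least $D^*/(2+\eta)-3\sigma_0$.

*Proof.* Let $v$ maximize $\hat k$, and write $j=j(v)$ and $p=p(v)$. We find a set of density at least $(p-2)\sigma_j/\gamma$. If $p\le2$, return $V$.

Otherwise, track $j$ is nonempty at the end of phase $p-1$. So some round $t$ of that phase has $|S_j^t|\ge|S_j^{t-1}|/(1+\psi)$. Return $S_j^{t-1}$. By Invariant 2, its degrees sum to at least $|S_j^t|(p-2)\sigma_j$, which gives the claimed density.

By (2) and $\hat k(v)\ge d\ge D^*$,
$$\frac{(p-2)\sigma_j}{\gamma}=\frac{\hat k(v)-3\sigma_j}{\gamma}\ge\frac{(1-\eta/4)d-3\sigma_0}{2+\eta/4}\ge\frac{D^*}{2+\eta}-3\sigma_0.\qquad∎$$

### 4.5 Complexity Measures

The algorithm uses $PR=O(\eta^{-2}\log n)$ rounds. In each round, a node sends at most $J+1=O(\log n)$ bits. This completes the proof of Theorem 3.1.

For a larger factor $8\le\phi\le n$, take $P=7$ and $\psi=\phi/4-1$ instead. Lemmas 4.1–4.4 hold unchanged. They give $(\phi,O(\log n/\varepsilon))$-approximate core numbers in $O(\log n/\log\phi)$ rounds.

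## 5 A Nearly Linear Round Lower Bound Below Factor 2

In this section we prove Theorem 3.2. Let $T$ be the bound in the theorem, and assume $T\ge1$. Set
$$h=\lceil4/\eta\rceil,\quad b=\lceil\zeta\rceil,\quad K=2hb,\quad L=\lceil\log_2n\rceil,\quad q=4L,$$
$$m=qKL,\quad M=mK,\quad\delta=\frac1{10M},\quad B=\frac{2^{16}qK}{\delta^2}.$$
Then $M=O(K^2L^2)$ and $B=O(K^5L^5)$. For small enough $c_0$, the assumption $T\ge1$ implies $KB\le n$.

Fix a matrix $C$ over $\mathbb F_2$, with $m$ columns and rows indexed by $[K]\times[B]$, in which any $qK$ rows are linearly independent. The rows can be chosen greedily, since each must avoid at most $(KB)^{qK-1}<2^m$ vectors. For uniform $x\in\mathbb F_2^m$, the string $Cx$ is *$qK$-wise uniform*: any $qK$ of its bits are independent and uniform.

### 5.1 Detailed Construction

We first build a fixed base graph from cables, junctions, and centers.

**Cables.** A *cable* has nodes $u_1,\dots,u_z$, where $z\ge h^2+3h$ is as large as needed. Nodes $u_i$ and $u_j$ are adjacent when $1\le|i-j|\le h$. The first $h$ nodes are *heads* and the last $h$ are *tails*. The nodes $u_{h+1},\dots,u_{h+h^2}$ are split into $h$ groups of size $h$, and each tail is also joined to its own group.

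All remaining nodes are *ports*. Each port has at most one neighbor outside the cable. The only other outside neighbors of the cable are adjacent to heads, and are called its *feeders*. Two properties are immediate.

- **(C1)** Within the cable, heads have degree at least $h$, and all other nodes have degree at least $2h$.
- **(C2)** Once the feeders are deleted, the cable can be deleted in the order $u_1,u_2,\dots$, with each node having degree at most $h+1$ when deleted.

**Junctions.** A *junction* on cables $(X,Y)$ is a node adjacent to $h$ unused ports of $X$ and $h$ other unused ports of $Y$. We allow $X=Y$. To *feed* a cable with $X\wedge Y$, create $h^2$ junctions on $(X,Y)$ and join each head of the cable to its own $h$ of them.

**Gates.** A Boolean variable $u$ is represented by two cables, $[u=0]$ and $[u=1]$. For a gate $u=u'\oplus u''$, feed each $[u=\beta]$ with both terms $[u'=\alpha]\wedge[u''=\alpha\oplus\beta]$, where $\alpha\in\{0,1\}$.

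**Stages.** There are variables for all bits of the *keys* $x_0,\dots,x_T\in\mathbb F_2^m$. Stage $t\in[T]$ consists of the following.

1. A circuit of at most $mKB$ gates that computes $Cx_{t-1}$.
2. For each cable $[x_{t,i}=\beta]$, a set of $h$ *centers*, each adjacent to all heads of that cable.
3. For each center, its own $2KB$ *leaves*, indexed by $(s,j,\alpha)\in[K]\times[B]\times\{0,1\}$. Leaf $(s,j,\alpha)$ is a junction on $(X,X)$, where $X=[(Cx_{t-1})_{s,j}=\alpha]$. Leaves are not yet adjacent to centers.

**Feedback.** Let $F=[x_{T,1}=1]$. Feed every cable $[x_{0,i}=0]$ with $F\wedge F$. The cables $[x_{0,i}=1]$ have no feeders.

**Stars and private edges.** Replace each node of the base graph by $b$ copies, and each edge by a complete bipartite graph. For each center and each $e\in[b]$, the $e$-th copy of the center and the $e$-th copies of its leaves form a *star*. The stars are node-disjoint, and each stage has $2mhb=M$ of them.

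The *input* of a star $v$ is a sequence
$$a_v=((j_s,\alpha_s))_{s\in[K]}\in A:=([B]\times\{0,1\})^K.$$
It adds the $K$ edges from the star's center to its leaves $(s,j_s,\alpha_s)$. No other edges vary.

**Size.** A gate accounts for $O(h^3)$ base nodes and a leaf for $O(h)$, including the ports they use. So a stage accounts for
$$O(bh^3mKB)=O(h^2K^8L^7)=O(\eta^{-10}\zeta^8\log^7n)$$
nodes, and the feedback accounts for no more. For small enough $c_0$, the graph has at most $n$ nodes. We pad it with isolated nodes.

**The hard distribution.** For $y\in\{0,1\}^{[K]\times[B]}$, let $\mu_y$ be the distribution on $A$ in which the $j_s$ are independent and uniform and $\alpha_s=y_{s,j_s}$. Set $x_0=0$, and draw $x_1,\dots,x_T$ independently and uniformly. A star $v$ whose center feeds $[x_{t,i}=\beta]$ is assigned the string
$$y_v=Cx_{t-1}\oplus(x_{t,i}\oplus\beta)\mathbf 1,$$
where $\mathbf 1$ is the all-ones string. Given the keys, draw the inputs $a_v\sim\mu_{y_v}$ independently.

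### 5.2 The Degeneracy Gap

**Lemma 5.1.** If $x_{T,1}=1$, then $d\ge K$. If $x_{T,1}=0$, then $d\le(h+1)b$.

*Proof.* Call a cable $[u=\beta]$ *true* if $u=\beta$ under the keys. Call a junction true if both cables it is built on are true, and a center true if the cable it feeds is true. Everything else is *false*, and copies inherit these labels. By the definition of $y_v$, all $K$ private edges of a true center go to true leaves, and all those of a false center go to false leaves.

Suppose $x_{T,1}=1$. In the base graph, each head of a true cable has $h$ true feeders. For the cables of $x_0$, this holds because $F$ is true. By (C1), every copy of a node in a true cable has at least $2hb=K$ true neighbors. The same holds for true junctions, through their ports, and for true centers, through their private edges. Hence $d\ge K$.

Suppose $x_{T,1}=0$. List the parts of the graph in evaluation order. Start with the cables of $x_0$. Then, stage by stage, list the gates (with junctions before the cables they feed), the leaves, the centers, and the cables of $x_t$. Put the feedback junctions last.

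First delete the false parts in this order.

- All feeders of a false cable are false and earlier. By (C2), its copies can be deleted at degree at most $(h+1)b$.
- A false junction has lost one of its two cables, so its copies have degree at most $(h+1)b$.
- A copy of a false center has lost all its private neighbors, so it has degree at most $hb$.

Since $F$ is false, this pass deletes the feedback junctions. Now delete the true parts in the same order. When its turn comes, each cable has lost its feeders, each junction its cables, and each center its leaves. The same bounds apply, and so $d\le(h+1)b$. ∎

Since $\eta(h+1)>4$ and $b\ge\zeta$,
$$(2-\eta)(h+1)b+\zeta<K-2b+\zeta\le K-\zeta.$$
A $(2-\eta,\zeta)$-approximate degeneracy therefore determines $x_{T,1}$. It remains to show that this bit is hard to guess.

### 5.3 A Single Star

The next lemma says that the messages of a star are unlikely to correlate with a pad that is still unknown.

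**Lemma 5.2.** Let $g:A\to(0,\infty)$ have mean 1 under the uniform distribution. Suppose $g(a)\le e^4g(a')$ whenever $a$ and $a'$ differ in one of their $K$ coordinates. Define $\Lambda(y)=\mathbb E_{a\sim\mu_y}\,g(a)$. If $y$ is $qK$-wise uniform, then
$$\mathbb E\big[\Lambda(y)\cdot\mathbb 1\{\Lambda(y)>1+\delta\}\big]\le4\cdot2^{-q}.$$

*Proof.* Let $U=(\Lambda-1)/\delta$. If $\Lambda>1+\delta$, then $U>1$ and $\Lambda=1+\delta U\le2U^q$. As $q$ is even, it suffices to prove $\mathbb E\,U^q\le2\cdot2^{-q}$.

The function $\Lambda$ is an average of functions that each depend on $K$ bits of $y$. So $U^q$ is a sum of functions of at most $qK$ bits, and we may compute its mean with $y$ fully uniform. In that case $a\sim\mu_y$ is uniform on $A$, so $\mathbb E\Lambda=1$.

Let $y'$ be $y$ with bit $(s,j)$ flipped. Write $\Lambda=\frac1B\sum_i\Lambda_i$, where $\Lambda_i$ is the mean of $g$ conditioned on $j_s=i$. Only $\Lambda_j$ is affected by the flip. Coupling the other $K-1$ coordinates gives $\Lambda_j(y')\le e^4\Lambda_i(y)$ for every $i$. Hence $\Lambda_j(y')\le64\Lambda(y)$, and
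$$\Lambda(y')\le(1+64/B)\,\Lambda(y).$$
By symmetry, $Z=\ln\Lambda$ changes by at most $64/B$ under a flip. Lemma 2.4 now gives
$$\mathbb E\,e^{\theta(Z-\mathbb EZ)}\le e^{\theta^2\nu},\qquad\text{where }\nu=512K/B.$$
We have $\mathbb E\,e^Z=1$. So Jensen's inequality and the case $\theta=1$ show that $-\nu\le\mathbb EZ\le0$. It follows that $\mathbb E\,e^{\theta|Z|}\le2e^{2\theta^2\nu}$ for all $\theta\ge1$.

By convexity, $|\Lambda-1|\le e^{|Z|}-1\le(\delta/8)\,e^{8|Z|/\delta}$. Take $\theta=8q/\delta$, for which $2\theta^2\nu=q$. Then
$$\mathbb E\,U^q\le8^{-q}\cdot2e^q\le2\cdot2^{-q}.\qquad∎$$

### 5.4 One Stage per Round

**Lemma 5.3.** A $2$-LEDP protocol with $r<T$ rounds guesses $x_{T,1}$ with probability less than $3/5$.

*Proof.* Within each round, list first the answers of nodes outside the stars. Then list the stars one at a time, in *decreasing* order of stage. The answers of star $v$ in round $\rho$ form the *slot* $(\rho,v)$.

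The stars are disjoint, and each private edge lies within one star. So by Lemma 2.3, a possible prefix $\tau$ has probability
$$c^\tau\prod_vg_v^\tau(a_v)$$
given the inputs. We adjust $c^\tau$ so that each $g_v^\tau$ has mean 1 on $A$. Changing one coordinate of $a_v$ changes two edges, so $g_v^\tau$ meets the hypothesis of Lemma 5.2. Define
$$\Lambda_v^\tau=\mathbb E_{a\sim\mu_{y_v}}\,g_v^\tau(a).$$
This is a function of $\tau$ and the keys $x=(x_1,\dots,x_T)$. It starts at 1 and changes only in the slots of $v$.

Let $\mathbb P$ denote the real experiment. For a set $I$ of stages, let $\mathbb Q_I$ be the experiment in which the stars of those stages instead get independent uniform inputs. Averaging over the inputs gives
$$\mathbb P[x,\tau]=\mathbb Q_I[x,\tau]\prod_{v:\ \mathrm{stage}(v)\in I}\Lambda_v^\tau.\tag{3}$$

Call a slot $(\rho,v)$ *early* if $\rho<\mathrm{stage}(v)$. Call it *bad* if it is early and $\Lambda_v^\tau>1+\delta$, where $\tau$ is the prefix ending with that slot.

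*Bad slots are unlikely.* Fix an early slot $(\rho,v)$, and let $t=\mathrm{stage}(v)\ge2$. Suppose it is the first bad slot. Every other star of stage $t$ has so far spoken only in rounds up to $\rho<t$. By our ordering, every star of stage $t-1$ has spoken only in rounds up to $\rho-1<t-1$. All those slots are early and not bad, so all these stars $w$ have $\Lambda_w^\tau\le1+\delta$. Applying (3) with $I=\{t-1,t\}$ gives
$$\mathbb P[(\rho,v)\text{ is the first bad slot}]\le(1+\delta)^{2M}\;\mathbb E_{\mathbb Q_I}\big[\Lambda_v^\tau\cdot\mathbb 1\{\Lambda_v^\tau>1+\delta\}\big].$$

The key $x_{t-1}$ is used only to draw inputs in stages $t-1$ and $t$. Under $\mathbb Q_I$, it is therefore uniform and independent of $(x_t,\tau)$. Conditioned on $(x_t,\tau)$, the function $g_v^\tau$ is fixed and $y_v$ is $qK$-wise uniform. By Lemma 5.2, the right-hand side is at most $4e^{1/5}2^{-q}\le5n^{-4}$. There are at most $n^2$ slots, so some slot is bad with probability at most $5/n^2$.

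*Without bad slots, the last key is hidden.* Since $r<T$, every slot of stage $T$ is early. If no slot is bad, then all stars of stage $T$ end with $\Lambda_v^\tau\le1+\delta$. Under $\mathbb Q_{\{T\}}$, the transcript is independent of $x_T$, so any guess is correct with probability $1/2$. By (3),
$$\mathbb P[\text{the guess is correct}]\le\frac{(1+\delta)^M}{2}+\frac5{n^2}\le\frac{e^{1/10}}2+\frac5{n^2}<\frac35,$$
where we used $n\ge KB\ge2^{16}$. ∎

Lemmas 5.1 and 5.3 together prove Theorem 3.2.

### 5.5 Low Out-Degree Ordering

**Corollary 5.4.** Let $\varepsilon\le1$. Suppose an $r$-round $\varepsilon$-LEDP algorithm returns a $(2-\eta,\zeta)$-approximate ordering with probability at least $2/3$. Then $r+1$ is at least the bound of Theorem 3.2, with $\zeta$ replaced by $\zeta+\ln(40n)$.

*Proof.* Add a round in which each node releases its number of later neighbors plus independent integer noise $X$, where $\Pr[X=i]\propto e^{-|i|}$. Each edge affects one count, so the whole protocol is $2$-LEDP. With probability at least $19/20$, all noise values are at most $\ln(40n)$ in absolute value.

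In every ordering, some node has at least $d$ later neighbors. So the largest released value is a $(2-\eta,\zeta+\ln(40n))$-approximate degeneracy with probability at least $2/3-1/20>3/5$. ∎

## 6 A Round Lower Bound for Every Factor

We now prove Theorem 3.3, using a tree of independent pads in place of the circuits. In this section, $K=\lfloor\phi+2\zeta\rfloor+1$ and $B=(100K^2)^4$.

### 6.1 Detailed Construction

A *gadget* is a random graph on a fixed node set that encodes a bit $z$. It has two distinguished nodes $o^0,o^1$, called *rails*.

At height 0, each rail has $K$ neighbors of its own. The neighbors of $o^z$ form a clique.

At height $t\ge1$, each rail is adjacent to $K$ centers of its own. Each center has $K$ *links*, and each link has $B$ *children* of its own, which are gadgets of height $t-1$. A link below $o^\beta$ has *shift* $w=z\oplus\beta$. Independently for each link, draw uniform bits $y_1,\dots,y_B$ and encode them in the children. Then draw a uniform $j\in[B]$, and join the center to rail $y_j\oplus w$ of child $j$.

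Thus the centers of $o^z$ attach only to rails that match their child's bit, and the centers of $o^{1-z}$ only to rails that do not. By induction, $o^z$ lies in a subgraph of minimum degree at least $K$, and the component of $o^{1-z}$ is a tree. Since $K-\zeta>\phi+\zeta$, a $(\phi,\zeta)$-approximation of $k(o^1)$ determines $z$. A gadget of height $t$ has $K^{O(t+1)}$ nodes.

### 6.2 Indistinguishability

Let $H(t,\rho)$ be the supremum of the Hellinger distance between the transcripts for $z=0$ and $z=1$. The supremum ranges over $\rho$-round $1$-LEDP protocols, and over all ways of attaching a height-$t$ gadget by its rails to a fixed graph. By convexity, the same bound applies when the outside edges are random and independent of the gadget and its bit. Clearly $H(t,0)=0$ and $H(0,\rho)\le\sqrt2$.

**Lemma 6.1.** For $t,\rho\ge1$,
$$H(t,\rho)\le12K^2\big(H(t-1,\rho-1)+B^{-1/2}H(t-1,\rho)\big).$$

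*Proof.* Flipping $z$ flips the shifts of the $2K^2$ top links. By the triangle inequality and convexity, it suffices to bound the effect of flipping one shift while all other links and their children are fixed.

Let $P_w$ be the law of the transcript when this link has shift $w$. Let $Q$ be the experiment in which the link's endpoint $(j,\alpha)$, meaning rail $\alpha$ of child $j$, is uniform and independent of the children. All norms below are in $L_2(Q)$.

By Lemma 2.3, the likelihood of a transcript is proportional to $g(j,\alpha)\prod_if_i(E_i)$, where $E_i$ is the edge set of child $i$. Here $g$ collects the factors of the center and the children's rails, and $f_i$ collects those of the other nodes of child $i$. Normalize $g$ to have mean 1. Privacy gives $0<g\le e^2$, so $\hat g_j=(g(j,0)-g(j,1))/2$ satisfies $|\hat g_j|\le4$.

Under $Q$, the endpoint and the children remain independent given any prefix. Let $\xi_j$ be the conditional mean of $(-1)^{y_j}$ given the transcript. Then
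$$\frac{P_w}{Q}=\frac1{2B}\sum_{j,\alpha}g(j,\alpha)\big(1+(-1)^{\alpha+w}\xi_j\big)=1+(-1)^wX,\qquad X=\frac1B\sum_j\hat g_j\xi_j.$$

Let $\xi_j'$ be the same conditional mean after $\rho-1$ rounds. The laws of the transcript given $y_j$ are $(1\pm\xi_j)Q$. So (1) gives $\|\xi_j\|\le H(t-1,\rho)$, and likewise $\|\xi_j'\|\le H(t-1,\rho-1)$.

Condition on the whole transcript except the last-round answers of the children's non-rail nodes. This fixes every $\hat g_j$ and $\xi_j'$. The differences $\xi_j-\xi_j'$ are then independent with mean zero. In particular, $\|\xi_j-\xi_j'\|\le\|\xi_j\|$, and the terms $\hat g_j(\xi_j-\xi_j')$ are orthogonal. Therefore
$$\|X\|\le\Big\|\frac1B\sum_j\hat g_j\xi_j'\Big\|+\Big\|\frac1B\sum_j\hat g_j(\xi_j-\xi_j')\Big\|\le4H(t-1,\rho-1)+\frac{4H(t-1,\rho)}{\sqrt B}.$$
By (1), $\mathrm{He}(P_0,P_1)\le\sqrt2\|X\|$. Summing over the $2K^2$ links proves the lemma. ∎

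*Proof of Theorem 3.3.* Lemma 6.1 and induction on $t$ give
$$H(t,\rho)\le\sqrt2\,(24K^2)^tB^{(\rho-t)/2}.$$
Let $r$ be the bound in the theorem, and assume $r\ge1$. Then $H(2r,r)\le\sqrt2\,(0.24)^{2r}<0.1$. For small enough $c_1$, a gadget of height $2r$ has at most $n$ nodes, and we pad it with isolated nodes. Recovering $z$ with probability $2/3$ requires total variation distance at least $1/3$, so $r$ rounds do not suffice. ∎
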